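\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\T}{^\mathrm{T}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\mucl}{\mu_\mathrm{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{frontmatter}
\title{A universal prediction horizon for exponential growth in cellular resource allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how a metabolic network grows when its biomass is optimized over a receding horizon $T$.
Short horizons favor storage compounds over enzymes, and existing rules for avoiding this give no guarantee for the closed loop.
For networks of any size in which all proteins have the same synthesis cost per unit mass, we prove that the critical horizon is $3/\mu$, where $\mu$ is the maximal balanced growth rate.
Beyond it, under an explicit condition on the initial state and up to an error proportional to the iteration time, the closed loop grows at least at the rate $r$ that solves $\int_0^T \tau(2-\mu\tau)e^{-r\tau}d\tau=0$.
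Both the constant $3$ and the rate $r$ are sharp, and no other network parameter enters.
Unequal synthesis costs lengthen the horizon only logarithmically.
Without any assumption on the costs, a finite horizon still yields exponential growth whenever such growth is feasible, but it cannot be bounded in terms of $\mu$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A growing microorganism has to divide its resources between enzymes, which raise its future metabolic capacity, and storage compounds, which only add mass.
Optimization-based models predict this division from biophysical constraints and a biomass objective.
Resource balance analysis does so for balanced growth and returns a maximal growth rate $\mu$ \citep{Goelzer2011}.
Dynamic enzyme-cost flux balance analysis (deFBA) maximizes the integral of the biomass over a time horizon \citep{Waldherr2015}, and has been applied at genome scale \citep{Reimers2017}.

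A finite horizon introduces a bias towards storage.
\cite{Waldherr2017} analyzed this bias for one enzyme and one storage compound.
If storage is the faster way to gain mass and nutrients are abundant, the optimal solution ends in a phase of linear growth, and on a short horizon it consists of this phase alone.
To remove this artifact, \cite{Lindhorst2016} proposed the \emph{short-term deFBA}, which solves the problem repeatedly on a receding horizon and applies only the beginning of each solution.
The method rests on the expectation that a long enough horizon restores exponential growth.

The most complete justification so far is due to \cite{Lindhorst2018}.
They choose the horizon such that balanced growth from the current state beats an upper bound on linear growth, and they derive an iteration time by assuming that the solution has one exponential and one linear arc.
Their horizon has to be recomputed at every iteration, and it tends to infinity as storage becomes faster.
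The argument concerns a single iteration and does not bound the growth rate of the closed loop.
Closed loops of a similar kind have been studied as rolling plans in growth theory \citep{Kaganovich1979} and in economic model predictive control \citep{Gruene2013}.
Guarantees in these fields typically rest on a turnpike property, with horizons that depend on constants of the particular model.

Our starting point is a feature of the formulas of \cite{Waldherr2017}: their final linear phase is shorter than $2/\mu$, however fast the storage compound is produced.
Our goal is to decide whether such a universal horizon exists for networks of arbitrary size, and which growth rate it secures.
If all proteins have the same synthesis cost per unit mass, the critical horizon is $3/\mu$, about $4.3$ doubling times, and the worst-case growth rate is the root of one scalar equation (Theorem~\ref{thm:rate} and Proposition~\ref{prop:sharp}).
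Unequal costs add a logarithmic term to the horizon (Theorem~\ref{thm:short}).
For completely general networks there is no universal horizon, but each network has a finite one (Proposition~\ref{prop:chain} and Theorem~\ref{thm:long}).
None of the proofs assumes a turnpike property or a switching structure.

\section{Model}
\label{sec:model}

We consider a network with $n$ catalytic macromolecules, called proteins for short, and any number of storage compounds.
Nutrients are not limiting, and the internal metabolites are in quasi steady state.
After splitting reversible reactions, the steady state fluxes form a polyhedral cone, whose generators we call \emph{modes}.
With protein masses $x \in \Real^n_{\geq 0}$ and mode fluxes $v$, the dynamics and enzyme capacity constraints are
\begin{equation}
  \label{eq:dynamics}
  \dot x = P v, \qquad H v \leq x, \qquad v \geq 0,
\end{equation}
where $P$ and $H$ are non-negative matrices with columns $P_k$ and $H_k$.
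A mode may need many enzymes, and an enzyme may serve many modes.
Every mode needs some enzyme, and we scale it such that $|H_k| = 1$, where $|\cdot|$ is the sum of the entries.
As in \cite{Waldherr2017}, macromolecules are not degraded, and there are no composition or maintenance constraints.

Mode $k$ also produces storage mass at the rate $\sigma_k \geq 0$.
The rates of protein synthesis and of biomass production are
\begin{equation}
  \gamma(v) = |Pv|, \qquad \beta(v) = \gamma(v) + \sigma\T v.
\end{equation}
With $\beta^\ast = \max_k (|P_k| + \sigma_k)$ we have $\beta(v) \leq \beta^\ast |x|$.
Up to a constant, maximizing the biomass integral over $[0,T]$ is the problem
\begin{equation}
  \label{eq:problem}
  \begin{aligned}
    J_T(x_0) = \max_{v(\cdot)} &\ \int_0^T (T-s)\, \beta(v(s)) \;ds \\
    \textnormal{s.t. } &\ \eqref{eq:dynamics}, \quad x(0) = x_0.
  \end{aligned}
\end{equation}
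We call an optimal solution a \emph{plan}.

The short-term deFBA uses an iteration time $\delta \in (0,T]$.
At each time $j\delta$, it computes a plan from the current state $x_j$ and follows it for the time $\delta$.
If there are several plans, any of them may be chosen.
The growth rate of the resulting closed-loop solution is
\begin{equation}
  \mucl = \liminf_{\tau \to \infty} \frac{1}{\tau} \ln |x(\tau)|.
\end{equation}

The results involve three numbers.
\begin{itemize}
\item The \emph{maximal balanced growth rate} $\mu$ is the largest number such that $P \bar v \geq \mu H \bar v$ for some $\bar v \geq 0$ with $|\bar v| = 1$.
We assume $\mu > 0$ and write $\bar x = H \bar v$.
\item The \emph{initial synthesis capacity} is
\begin{equation}
  \mu_0 = \max \{ \gamma(v) : v \geq 0,\ H v \leq x_0 \} / |x_0|.
\end{equation}
For $x_0 = \bar x$ we have $\mu_0 \geq \mu$.
\item The \emph{convertibility} $\kappa$ is the largest number in $[0,1]$ such that for each mode $k$ and each protein $i$ there is a flux $w \geq 0$ with
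\begin{equation}
  \label{eq:kappa}
  H w \leq H_k, \quad (P w)_i \geq \kappa |P_k|, \quad \sigma\T w \geq \sigma_k.
\end{equation}
\end{itemize}
Thus, enzymes that make some protein can be redirected to make any other, with efficiency $\kappa$.
We have $\kappa = 1$ if all proteins are polymerized by the same ribosome from the same precursors at the same cost per unit mass, whatever the metabolic network that supplies the precursors.
This is the usual assumption in self-replicator models and in growth balance analysis \citep{Molenaar2009,Dourado2020}.
Unequal costs lower $\kappa$.

The model of \cite{Waldherr2017} has $n = 1$ and $\kappa = 1$.
In the present notation, its final linear phase has the length $2(1/\mu - 1/\beta^\ast)$.

\section{Background in optimal control}
\label{sec:background}

Problem~\eqref{eq:problem} is a continuous linear program, for which the maximum principle takes the form of a duality theorem.
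Throughout, $s$ is the time within a plan and $t = T - s$ is the remaining time.
A dot denotes $d/ds$ and a prime denotes $d/dt$.
Relations that involve fluxes or multipliers hold almost everywhere.

A bounded measurable multiplier $\eta(s) \geq 0$ with costate $p(s) = \int_s^T \eta$ is \emph{dual feasible} if
\begin{equation}
  \label{eq:dual}
  \eta\T H w \geq p\T P w + t \beta(w) \qquad \textnormal{for all } w \geq 0.
\end{equation}
Along any solution of~\eqref{eq:dynamics} we then have $\frac{d}{ds}\, p\T x \leq - t \beta(v)$.
This gives weak duality,
\begin{equation}
  \label{eq:weak}
  J_t(z) \leq p(s)\T z \qquad \textnormal{for all } z \geq 0.
\end{equation}

We use the duality theorem of \cite{Tyndall1965} in the following form.
If $P$, $H$ and $x_0$ are non-negative and $H$ has no zero column, then~\eqref{eq:problem} has a bounded measurable optimal solution, and there is a dual feasible $\eta$ with $J_T(x_0) = p(0)\T x_0$.
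Consequently, every plan satisfies
\begin{equation}
  \label{eq:slackness}
  \eta\T x = \eta\T H v = p\T \dot x + t \beta(v)
\end{equation}
with this $\eta$.
Conversely, a feasible flux and a dual feasible multiplier that satisfy~\eqref{eq:slackness} are both optimal.

\section{Results}
\label{sec:results}

\subsection{Optimality conditions}
\label{sec:conditions}

Fix a plan and an optimal multiplier, and write $\gamma$ and $\beta$ for the rates along the plan.
We define
\begin{equation}
  X = |x|, \quad \pi = \max_i p_i, \quad V = p\T x, \quad A = \int_s^T \beta.
\end{equation}
By~\eqref{eq:slackness}, $V$ is the value of the rest of the plan, while $A$ is the biomass that is still to be produced.
Both vanish at $t = 0$, and
\begin{equation}
  \label{eq:VA}
  V' = t \beta, \qquad A' = \beta.
\end{equation}

The Hamiltonian is constant, which here means that
\begin{equation}
  \label{eq:hamiltonian}
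  p\T \dot x = A - t \beta.
\end{equation}
Since the plan need not be piecewise smooth, we verify this directly.
Let $B(s) = \int_0^s \beta$ and
\begin{equation*}
  L(s,u) = p(s)\T x(u) + (T-s) B(u) + \int_0^u B.
\end{equation*}
By~\eqref{eq:dual} with $w = v(s+h)$, the function $L(s,s+h)$ is non-increasing in $s$.
By~\eqref{eq:slackness}, it is constant for $h = 0$.
The quotient $(L(s,s+h) - L(s,s))/h$ is therefore non-increasing in $s$ for $h > 0$ and non-decreasing for $h < 0$.
As $h \to 0$, it converges almost everywhere to $p\T \dot x + t\beta + B$, which must hence be constant.
Letting $s \to T$ identifies the constant as $B(T)$ and proves~\eqref{eq:hamiltonian}.

Because $p\T \dot x \geq 0$, \eqref{eq:hamiltonian} shows that $A/t$ is non-increasing in $t$.
Together with $V = tA - \int_0^t A \,dt$, this gives
\begin{equation}
  \label{eq:half}
  V \leq t A / 2.
\end{equation}

Finally, applying~\eqref{eq:dual} to the fluxes in~\eqref{eq:kappa} yields
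\begin{equation}
  \label{eq:redirect}
  \eta\T H w \geq \kappa (\pi + t) \gamma(w) + t \sigma\T w \quad \textnormal{for all } w \geq 0.
\end{equation}
For $w = v$, comparison with~\eqref{eq:slackness} shows that
\begin{equation}
  \label{eq:price}
  p\T \dot x \geq \bigl( \kappa (\pi + t) - t \bigr) \gamma.
\end{equation}

\subsection{Value along closed-loop solutions}
\label{sec:value}

For a closed-loop solution, let
\begin{equation}
  X_j = |x_j|, \qquad J_j = J_T(x_j), \qquad c = \beta^\ast T^2 / 2.
\end{equation}
The constant $c$ is the largest value per unit protein that linear growth can earn.
As in the stability theory of model predictive control \citep{Mayne2000}, we compare successive plans by appending a final piece to the old one.

\begin{proposition}[Increase of the value]
\label{prop:value}
For $s \in [0,\delta]$, the plan computed at $x_j$ satisfies
\begin{equation}
  \label{eq:invest}
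  p\T \dot x \geq \frac{2}{T} (J_j - c X_{j+1}),
\end{equation}
and
\begin{equation}
  \label{eq:increase}
  J_{j+1} - J_j \geq I_j := \int_0^\delta p\T \dot x \;ds \geq 0.
\end{equation}
\end{proposition}

\begin{pf}
On $[0,\delta]$ we have $\beta \leq \beta^\ast X_{j+1}$, and thus
\begin{equation*}
  V \geq J_j - \beta^\ast X_{j+1} (T^2 - t^2)/2.
\end{equation*}
From~\eqref{eq:hamiltonian} and~\eqref{eq:half} we obtain
\begin{equation*}
  p\T \dot x \geq \frac{2V}{t} - t \beta^\ast X_{j+1} \geq \frac{2}{t} (J_j - c X_{j+1}).
\end{equation*}
Since $p\T \dot x \geq 0$ and $t \leq T$, this implies~\eqref{eq:invest}.

Starting from $x_{j+1}$, follow the rest of the old plan and then run the fluxes $v(s)$, $s \in [0,\delta]$, in reverse order.
This is feasible because $x$ never decreases.
Therefore
\begin{equation*}
  J_{j+1} \geq V(\delta) + \delta A(\delta) + \int_0^\delta s \beta \;ds = V(\delta) + \int_0^\delta A \;ds.
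\end{equation*}
Inserting $V(\delta) = J_j - \int_0^\delta t\beta \,ds$ and using~\eqref{eq:hamiltonian} gives~\eqref{eq:increase}.
\qed
\end{pf}

\subsection{Exponential growth on short horizons}
\label{sec:short}

In this section, we give a horizon that depends on neither the size of the network nor the speed of storage.
Let
\begin{equation}
  \Gamma = \kappa^2 \Bigl( \frac{3}{\mu T} \Bigr)^2 e^{\mu T - 3}.
\end{equation}

\begin{theorem}[Explicit horizon]
\label{thm:short}
If $\mu T > 3$ and
\begin{equation}
  \label{eq:condition}
  \Gamma > \max \{ e^{\mu\delta},\ \mu / \mu_0 \},
\end{equation}
then every closed-loop solution grows exponentially.
With $\lambda = \Gamma e^{-\mu\delta}$, its rate satisfies
\begin{equation}
  \label{eq:rate-short}
  \mucl \geq \frac{1}{\delta} \ln \Bigl( 1 + \frac{2 \delta (\lambda - 1)}{\lambda T + 2\delta} \Bigr).
\end{equation}
\end{theorem}

\begin{pf}
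We first bound the costate of an arbitrary plan from below.
Regard $\psi = \pi + t$ and $y = p\T \bar x + t$ as functions of $t$, and note that $\psi \geq y$.
Integrating~\eqref{eq:dual} for a mode that attains $\beta^\ast$ gives
\begin{equation*}
  \psi(t) \geq d(t) := t + \beta^\ast t^2/2.
\end{equation*}
With $w = \bar v$, \eqref{eq:dual} and~\eqref{eq:redirect} give $y' \geq \mu y$ and $y' \geq \kappa \mu \psi$.
For $a = 3/\mu$ we have $\mu \int_0^a d \geq d(a)$, so that $y(a) \geq \kappa d(a)$ and
\begin{equation}
  \label{eq:psi}
  \psi(t) \geq \kappa\, d(a)\, e^{\mu t - 3} \qquad \textnormal{for } a \leq t \leq T.
\end{equation}
Moreover, $d(a) \geq (a/T)^2 (c + T)$.
The two bounds on $\psi$ imply $\mu \int_0^T \psi \geq \kappa d(a) e^{\mu T - 3}$.
We apply this to the first plan, and integrate~\eqref{eq:redirect} for a flux $w$ that attains $\mu_0$:
\begin{equation}
  \label{eq:initial}
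  J_T(x_0) \geq \kappa \mu_0 X_0 \int_0^T \psi \;dt \geq \frac{\mu_0}{\mu} \Gamma c X_0.
\end{equation}
By~\eqref{eq:condition}, the excess $E_j = J_j - c X_j$ is thus positive for $j = 0$.

Condition~\eqref{eq:condition} also gives $\lambda > 1$ and $T - \delta > a$.
For $s \in [0,\delta]$, \eqref{eq:psi} yields $\kappa \psi - t \geq \lambda (c + T) - T \geq \lambda c$.
From~\eqref{eq:price} we get
\begin{equation*}
  I_j \geq \lambda c (X_{j+1} - X_j).
\end{equation*}
Combining this with~\eqref{eq:invest} and~\eqref{eq:increase}, respectively, shows that
\begin{equation*}
  I_j \geq \frac{2\delta}{T} \Bigl( E_j - \frac{I_j}{\lambda} \Bigr), \qquad E_{j+1} - E_j \geq \Bigl( 1 - \frac{1}{\lambda} \Bigr) I_j.
\end{equation*}
Hence $E_{j+1} \geq \bigl(1 + \frac{2\delta(\lambda - 1)}{\lambda T + 2\delta}\bigr) E_j$.
Since $E_j \leq J_j$, and $J_j$ is at most a constant multiple of $X_j$, \eqref{eq:rate-short} follows.
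\qed
\end{pf}

Note that for $\kappa = 1$ and $\mu T > 3$ we have $\Gamma \geq \mu T/3 > 1$.
In that case, \eqref{eq:condition} holds for small $\delta$ whenever $x_0 = \bar x$ or $\mu_0 T > 3$.
The dependence on $\kappa$ and $\mu_0$ is logarithmic.
For example, $\mu T = 11$ suffices if $\kappa \geq 0.1$, $\mu_0 \geq \mu/2$, and $\delta$ is at most one doubling time.

\subsection{Growth rate with equal synthesis costs}
\label{sec:rate}

In this section, we determine the worst-case growth rate for $\kappa = 1$.
Each mode can then be redirected to make its own enzymes, so that $|P_k| \leq \mu$ and $\gamma \leq \mu X$.
Relations~\eqref{eq:hamiltonian}, \eqref{eq:redirect} and~\eqref{eq:price} become
\begin{align}
  \label{eq:dual-one}
  \eta\T H w &\geq \pi \gamma(w) + t \beta(w), \\
  \label{eq:hamiltonian-one}
  p\T \dot x &= \pi \gamma = A - t \beta.
\end{align}

For $\rho \in \Real$ and $t > 0$, define
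\begin{equation}
  m_i(\rho,t) = \int_0^t \tau^i e^{-\rho\tau} d\tau, \qquad \alpha(\rho,t) = \frac{m_2}{2 m_1}.
\end{equation}
By the Cauchy--Schwarz inequality, $m_1/m_0$ and $\alpha$ have negative derivatives with respect to $\rho$.
As $\rho$ runs through $\Real$, the first ratio takes all values in $(0,t)$.
The second equals $t/3$ at $\rho = 0$ and tends to $0$ as $\rho \to \infty$.
Integration by parts gives
\begin{equation}
  \label{eq:parts}
  m_0 = \rho m_1 + t e^{-\rho t}, \qquad m_1 = \rho \frac{m_2}{2} + \frac{t^2}{2} e^{-\rho t}.
\end{equation}

We set $r(\mu,t) = 0$ for $\mu t \leq 3$.
Otherwise, $r(\mu,t)$ is the unique positive solution of $\mu\, \alpha(r,t) = 1$, which by~\eqref{eq:parts} can be written as
\begin{equation}
  \label{eq:r}
  \frac{r}{\mu} = 1 - \frac{(rt)^2}{2 (e^{rt} - 1 - rt)}.
\end{equation}
The product $t\, r(\mu,t)$ depends only on $\mu t$.
By the implicit function theorem, it is a locally Lipschitz function of $\mu t$.
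Some values are shown in Table~\ref{tab:rate}.

\begin{table}
  \centering
  \caption{Worst-case growth rate}
  \label{tab:rate}
  \begin{tabular}{lccccccc}
    \toprule
    $\mu T$ & 3 & 3.5 & 4 & 5 & 6 & 8 & 10 \\ \midrule
    $r/\mu$ & 0 & 0.45 & 0.67 & 0.87 & 0.94 & 0.988 & 0.998 \\
    \bottomrule
  \end{tabular}
\end{table}

The key step is a bound on protein synthesis along a single plan.
It involves the ratio $\omega = V / (\pi X) \leq 1$, which equals $1$ if all proteins that are present have the maximal costate.

\begin{proposition}[Protein synthesis along a plan]
\label{prop:synthesis}
If $\kappa = 1$ and $\mu_0 > 0$, then every plan satisfies
\begin{equation}
  \label{eq:synthesis}
  \frac{\gamma}{X} \geq \frac{\omega}{3 - 2\omega} \; r(\omega \mu, t).
\end{equation}
\end{proposition}

\begin{pf}
Let $\Phi = \int_s^T \pi$ and $\Psi = X \Phi$.
Integrating~\eqref{eq:dual-one} over $[s,T]$ for a fixed flux $w$ gives
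\begin{equation*}
  p\T H w \geq \gamma(w) \Phi + \beta(w) t^2/2.
\end{equation*}
A flux that attains $\mu_0$ shows that $V > 0$ for $t > 0$.
The choices $w = v(s)$ and $w = \bar v$ give
\begin{equation}
  \label{eq:continue}
  V \geq \gamma \Phi + \beta t^2/2, \qquad \pi \geq \mu \Phi.
\end{equation}
Now $\Psi' = \pi X - \gamma \Phi \geq V - \gamma \Phi$.
We estimate $\gamma\Phi$ once with~\eqref{eq:continue}, and once with~\eqref{eq:hamiltonian-one} and $\pi X \geq V$, and obtain
\begin{align}
  \label{eq:first}
  \Psi' &\geq \beta t^2 / 2, \\
  \label{eq:second}
  \Psi' &\geq V - (A - t\beta) \Psi / V.
\end{align}

Next, we fit an exponential profile to the rest of the plan.
On the set $0 < V < tA$, the equations $V = \zeta m_1(\rho,t)$ and $A = \zeta m_0(\rho,t)$ define $\zeta > 0$ and $\rho$ as smooth functions of $(t,V,A)$.
Along the plan, $\rho \geq 0$ because of~\eqref{eq:half}.
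Let
\begin{equation*}
  G(t,V,A) = \zeta m_2 / 2 = \alpha V, \qquad \beta_0 = \zeta e^{-\rho t}.
\end{equation*}
Then~\eqref{eq:parts} reads
\begin{equation}
  \label{eq:fit}
  A = \rho V + t \beta_0, \qquad V = \rho \alpha V + \beta_0 t^2/2.
\end{equation}
We claim that $\Psi \geq G$ along the plan.

With subscripts denoting partial derivatives, consider the polynomial $q(\tau) = \tau^2/2 - G_V \tau - G_A$.
Differentiate the identity $G(t, \zeta m_1, \zeta m_0) = \zeta m_2/2$ with respect to $\zeta$ and $\rho$.
This shows that $q$ is orthogonal to $1$ and $\tau$ for the weight $e^{-\rho\tau}$ on $[0,t]$.
Hence $q$ changes sign twice in $(0,t)$, so that $q(0) > 0$ and $q(t) > 0$.
The affine function $\tau^2/2 - q(\tau) - \alpha\tau$ has integral zero for the same weight and is negative at $0$, so it is positive at $t$.
In summary,
\begin{equation}
  \label{eq:q}
  0 < q(t) < t^2/2 - \alpha t.
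\end{equation}
Differentiating the identity with respect to $t$ gives $G_t = \beta_0 q(t)$.
By~\eqref{eq:VA}, the derivative of $G$ along the plan is therefore
\begin{equation*}
  G' = \beta t^2/2 + (\beta_0 - \beta)\, q(t).
\end{equation*}
If $\beta \geq \beta_0$, then $\Psi' \geq G'$ by~\eqref{eq:first}.
If $\beta < \beta_0$ and $\Psi < G$, then~\eqref{eq:second}, \eqref{eq:fit} and~\eqref{eq:q} give
\begin{equation*}
  \begin{aligned}
    \Psi' &\geq V - \alpha (A - t\beta) \\
    &= \beta t^2/2 + (\beta_0 - \beta)(t^2/2 - \alpha t) \geq G'.
  \end{aligned}
\end{equation*}
Thus $(\Psi - G)' \geq 0$ wherever $\Psi < G$.
The difference is locally absolutely continuous for $t > 0$ and tends to $0$ as $t \to 0$.
It cannot become negative, which proves the claim.

The claim and~\eqref{eq:continue} give $\alpha(\rho,t) \leq \Psi/V \leq 1/(\omega\mu)$, and hence $\rho \geq r(\omega\mu,t)$.
With $g = \gamma/X$, they also give $V \geq g \alpha V + \beta t^2/2$.
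Comparison with~\eqref{eq:fit} shows that
\begin{equation*}
  t (\beta_0 - \beta) \geq e\, (g - \rho) V, \qquad e := 2\alpha/t \leq 2/3.
\end{equation*}
By~\eqref{eq:hamiltonian-one} and~\eqref{eq:fit}, $g V/\omega = \rho V + t(\beta_0 - \beta)$.
It follows that
\begin{equation*}
  g \geq \frac{\omega (1 - e)}{1 - e\,\omega} \rho \geq \frac{\omega}{3 - 2\omega} \rho,
\end{equation*}
which implies~\eqref{eq:synthesis}.
\qed
\end{pf}

It remains to show that the closed loop drives $\omega$ towards $1$.
A plan synthesizes only proteins with maximal costate, and by~\eqref{eq:weak} the initial costate is a supergradient of the concave function $J_T$.
The closed loop therefore acts on the protein composition like the conditional gradient method of \cite{Frank1956}.
Let
\begin{equation}
  M(t) = \sup_{z \geq 0,\ |z| = 1} J_t(z), \quad \theta = e^{-\mu\delta} \Bigl( 1 - \frac{\delta}{T} \Bigr)^2,
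\end{equation}
and $M = M(T)$.

\begin{theorem}[Universal growth rate]
\label{thm:rate}
Let $\kappa = 1$, $\mu T > 3$, and $\mu_0 > \mu/\Gamma$.
There is a constant $C$, depending only on $\mu T$, such that every closed-loop solution satisfies
\begin{equation}
  \label{eq:rate}
  \mucl \geq r(\mu,T) - C \mu^2 \delta.
\end{equation}
If $e^{\mu\delta} < \Gamma$, then also
\begin{equation}
  \label{eq:composition}
  \liminf_{j \to \infty} J_T(x_j / |x_j|) \geq \theta M.
\end{equation}
\end{theorem}

\begin{pf}
By~\eqref{eq:continue}, any plan has $V' = t\beta \leq 2V/t$, so that $V \geq (t/T)^2 J_T(x(0))$.
Together with $\gamma \leq \mu X$, this gives
\begin{equation}
  \label{eq:theta}
  \frac{V}{X} \geq \theta\, \frac{J_T(x(0))}{|x(0)|} \qquad \textnormal{for } s \in [0,\delta].
\end{equation}
The left hand side is at most $M(t)$.
Taking the supremum over initial states shows that $M(t) \geq \theta M$ for $t \in [T - \delta, T]$.
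By~\eqref{eq:weak}, every plan thus has $\pi \geq \theta M$ on $[0,\delta]$.

From~\eqref{eq:increase} and~\eqref{eq:hamiltonian-one}, $J_j - \theta M X_j$ is non-decreasing.
If $e^{\mu\delta} < \Gamma$, then $X_j \to \infty$ by Theorem~\ref{thm:short}.
The ratios $\nu_j = J_j / X_j \in [0,M]$ then satisfy $\liminf \nu_j \geq \theta M$, which is~\eqref{eq:composition}.

Since $r(\mu,T) < \mu$ and $\mucl \geq 0$, it suffices to prove~\eqref{eq:rate} for $\mu\delta$ below a positive bound that depends only on $\mu T$.
We take $\delta \leq T/2$ so small that
\begin{equation*}
  e^{-\mu\delta} \theta > (1 + 1/\Gamma)/2,
\end{equation*}
which implies $e^{\mu\delta} < \Gamma$.
Applying~\eqref{eq:initial} to $\bar x$ gives $c \leq M/\Gamma$.
For large $j$ and $s \in [0,\delta]$, \eqref{eq:invest} and~\eqref{eq:composition} therefore yield
\begin{equation}
  \label{eq:nostall}
  \pi \gamma \geq \frac{2}{T} \Bigl( e^{-\mu\delta} \nu_j - \frac{M}{\Gamma} \Bigr) X_{j+1} \geq \frac{1 - 1/\Gamma}{T} M X_{j+1}.
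\end{equation}

From~\eqref{eq:increase} and $\nu_j \leq M$ we have
\begin{equation*}
  X_{j+1} (\nu_{j+1} - \nu_j) \geq \int_0^\delta (\pi - M) \gamma \;ds.
\end{equation*}
Write the integrand as $(1 - \theta M/\pi)\, \pi\gamma - (1 - \theta) M \gamma$.
Using~\eqref{eq:nostall} and $\gamma \leq \mu X_{j+1}$, we obtain
\begin{equation*}
  \frac{\nu_{j+1} - \nu_j}{M} \geq \frac{1 - 1/\Gamma}{T} \int_0^\delta \Bigl( 1 - \frac{\theta M}{\pi} \Bigr) ds - (1 - \theta) \mu \delta.
\end{equation*}
Let $\langle \cdot \rangle$ denote the upper limit of the time average along the closed loop.
Because the $\nu_j$ are bounded, summation over $j$ gives
\begin{equation*}
  \Bigl\langle 1 - \frac{\theta M}{\pi} \Bigr\rangle \leq (1 - \theta) \frac{\mu T}{1 - 1/\Gamma}.
\end{equation*}
By~\eqref{eq:theta}, $\omega \geq (\nu_j/M)(\theta M/\pi)$, and both factors lie in $[0,1]$.
With~\eqref{eq:composition} and $1 - \theta \leq 2\mu\delta$, it follows that
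\begin{equation}
  \label{eq:omega}
  \langle 1 - \omega \rangle \leq 2 \mu \delta \Bigl( 1 + \frac{\mu T}{1 - 1/\Gamma} \Bigr).
\end{equation}

Proposition~\ref{prop:synthesis} applies to every plan, since $x_j \geq x_0$.
After division by $\mu$, the right hand side of~\eqref{eq:synthesis} is a Lipschitz function of $(\omega, \mu t)$ on $[0,1] \times [\mu T/2, \mu T]$.
Hence
\begin{equation*}
  \gamma / X \geq r(\mu,T) - C_0\, \mu\, (1 - \omega + \mu\delta),
\end{equation*}
where $C_0$ depends only on $\mu T$.
The left hand side is the time derivative of $\ln X$.
Averaging and inserting~\eqref{eq:omega} proves~\eqref{eq:rate}.
\qed
\end{pf}

Note that~\eqref{eq:composition} describes what the short-term deFBA computes.
With frequent iteration, the protein composition becomes optimal for problem~\eqref{eq:problem} with a freely chosen initial composition.
Also, by~\eqref{eq:rate}, the long-run average fraction of the protein that is idle or engaged in pure storage modes is at most $1 - r/\mu + C\mu\delta$.

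The next result shows that neither the threshold $3$ nor the rate $r$ can be improved.

\begin{proposition}[Worst-case networks]
\label{prop:sharp}
Let $r(\mu,T) < \rho < \mu$, or let $\rho = 0$ and $\mu T < 3$.
There is a network with two proteins, $\kappa = 1$, and maximal balanced growth rate $\mu$, such that for every $\delta$ the closed-loop solution from $\bar x$ has $\mucl = \rho$.
For $\rho = 0$, its biomass grows quadratically.
\end{proposition}

\begin{pf}
One unit of protein $1$ synthesizes either protein at the rate $\mu$.
One unit of protein $2$ synthesizes either protein at the rate $\rho$, and in the same mode produces storage at the rate $K - \rho$.
Then $\kappa = 1$ and $\bar x = (1,0)\T$.
With $f(t) = e^{\rho t} m_1(\rho,t)$, define
\begin{equation*}
  p_2 = K f, \qquad p_1 = \mu K \int_0^t f + \mu t^2/2, \qquad \eta = p'.
\end{equation*}
These satisfy $\eta_1 = \mu (p_2 + t)$ and $\eta_2 = \rho p_2 + K t$.
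We have $\int_0^t f = \alpha f$ and $f \geq t^2/2$, and $\alpha$ increases with $t$.
For $0 < t \leq T$, it follows that
\begin{equation*}
  p_1 / p_2 \leq \mu\, \alpha(\rho,T) + \mu/K.
\end{equation*}
By the choice of $\rho$, this is less than $1$ for large $K$.
Then $\eta$ is dual feasible, and~\eqref{eq:slackness} holds exactly for the flux that uses both proteins at full capacity and synthesizes only protein $2$.
Every plan is therefore of this form.
The closed loop obeys $x_1 = 1$ and $\dot x_2 = \mu + \rho x_2$, which proves the statement.
\qed
\end{pf}

For $\rho = 0$, protein $2$ is simply an enzyme for storage synthesis.
This additional catalytic step raises the critical horizon from the $2/\mu$ of the one-enzyme model to $3/\mu$.
By Theorem~\ref{thm:short}, no larger network with $\kappa = 1$ raises it any further.

\subsection{Exponential growth on long horizons}
\label{sec:long}

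In this section, we allow $\kappa = 0$.
We first show that $\mu$ then no longer determines a sufficient horizon.

\begin{proposition}[Catalytic chains]
\label{prop:chain}
If $\mu T < n + 1$, there is a network with $n$ proteins and maximal balanced growth rate $\mu$ in which all closed-loop solutions grow at most polynomially.
\end{proposition}

\begin{pf}
Protein $i < n$ makes protein $i + 1$, and protein $n$ makes storage, each at the rate $K$.
Protein $1$ can alternatively make itself at the rate $\mu$.
Define the multipliers by $\eta_i = K (p_{i+1} + t)$ with $p_{n+1} = 0$.
The dual constraint for self-replication, $\eta_1 \geq \mu(p_1 + t)$, holds strictly if
\begin{equation*}
  \sum_{l=1}^n \frac{(Kt)^l}{l!} > \mu t \sum_{l=0}^n \frac{(Kt)^l}{(l+1)!}.
\end{equation*}
For $0 < \mu t \leq 1$ and $K > 2\mu$, the right hand side is at most $\mu t$ plus half of the left hand side, so the inequality is true.
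For $1 \leq \mu t \leq \mu T$ and large $K$, it follows by comparing the terms with $l = n$.
Running the chain at full capacity satisfies~\eqref{eq:slackness}, so $\eta$ is optimal, and no plan uses self-replication.
Thus $x_1$ is constant and $\dot x_{i+1} \leq K x_i$.
\qed
\end{pf}

Nevertheless, a finite horizon exists under the weakest possible assumption.

\begin{theorem}[Arbitrary networks]
\label{thm:long}
Suppose that~\eqref{eq:dynamics} has a solution from $x_0$ along which $|x|$ is not bounded by any polynomial in time.
Then there is a $T_0$ such that, for all $T \geq T_0$ and all $\delta \in (0,T]$, every closed-loop solution from $x_0$ has $\mucl \geq 1/(3T)$.
\end{theorem}

\begin{pf}
Call a non-empty set $S$ of proteins \emph{self-sufficient} if each of its members is produced by some mode whose enzymes all lie in $S$.
The support of $\bar x$ is such a set.
Let $\ell(x)$ be the maximum of $\min_{i \in S} x_i$ over all self-sufficient sets $S$.

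Adding up the modes in this definition shows that each self-sufficient set can grow exponentially on its own, with equal amounts of all its members.
There are finitely many sets, so there are $r_0, C_1 > 0$ with
\begin{equation}
  \label{eq:level}
  J_T(x) \geq C_1 e^{r_0 T} \ell(x) \qquad \textnormal{for all } x \geq 0,\ T \geq 1.
\end{equation}

Conversely, every solution of~\eqref{eq:dynamics} satisfies
\begin{equation}
  \label{eq:polynomial}
  |x(\tau)| \leq (2 + C_2 \tau)^n \bigl( |x(0)| + n\, \ell(x(\tau)) \bigr),
\end{equation}
where $C_2$ depends only on the network.
To see this, start from the set $S = \{ i : x_i(\tau) > \ell(x(\tau)) \}$, which has no self-sufficient subset, and put
\begin{equation*}
  Y = |x(0)| + \sum_{l \notin S} x_l(\tau) \leq |x(0)| + n\, \ell(x(\tau)).
\end{equation*}
If $S$ is non-empty, it contains a protein $i$ such that every mode producing $i$ needs an enzyme outside $S$.
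Then $\dot x_i \leq C_2 Y$ on $[0,\tau]$, and $x_i(\tau) \leq (1 + C_2\tau) Y$.
Removing $i$ from $S$ multiplies $Y$ by at most $2 + C_2\tau$.
After at most $n$ removals we arrive at~\eqref{eq:polynomial}.

By~\eqref{eq:polynomial}, the solution in the hypothesis has $\ell(x(\tau)) > 0$ for some $\tau$.
Moreover, $J_T(x_0) \geq J_{T-\tau}(x(\tau))$.
By~\eqref{eq:level}, there is thus a constant $C_3$ such that, for large $T$ and $\varepsilon = C_3 e^{-r_0 T}$,
\begin{equation*}
  |x_0| \leq \varepsilon J_T(x_0), \qquad n\, \ell(x) \leq \varepsilon J_T(x) \quad \textnormal{for all } x \geq 0.
\end{equation*}
Let $Q = (2 + C_2 (T^2 + T))^n$.
We choose $T_0$ so large that also $6 c Q^2 \varepsilon \leq 1$ and $2 Q e^{-T/3} \leq 1$ for $T \geq T_0$.

Let $\xi_j = X_j / J_j$ and $N = \lceil T^2/\delta \rceil$.
Applied to the closed loop, \eqref{eq:polynomial} gives
\begin{equation}
  \label{eq:xi}
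  \xi_j \leq Q \Bigl( \xi_i \frac{J_i}{J_j} + \varepsilon \Bigr) \qquad \textnormal{for } i \leq j \leq i + N.
\end{equation}
Suppose that $\xi_i \leq 2 Q \varepsilon$, as is true for $i = 0$.
Since $J_j$ is non-decreasing, \eqref{eq:xi} gives $\xi_j \leq 3 Q^2 \varepsilon \leq 1/(2c)$ for $i \leq j \leq i + N$.
For $i \leq j < i + N$, Proposition~\ref{prop:value} then yields $J_{j+1} - J_j \geq \frac{\delta}{T} (2 J_j - J_{j+1})$, that is,
\begin{equation}
  \label{eq:geometric}
  J_{j+1} \geq \frac{T + 2\delta}{T + \delta} J_j \geq e^{\delta/(3T)} J_j.
\end{equation}
Hence $J_{i+N} \geq e^{T/3} J_i$, and~\eqref{eq:xi} gives $\xi_{i+N} \leq 2 Q \varepsilon$.
By induction, \eqref{eq:geometric} holds for all $j$.
Since $J_j$ is at most a constant multiple of $X_j$, the statement follows.
\qed
\end{pf}

\section{Conclusions}
\label{sec:conclusions}

With abundant nutrients, the short-term deFBA produces exponential growth on a fixed finite horizon whenever the network is capable of it.
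How long this horizon has to be depends on how freely the synthesis capacity can be redirected between proteins.

With equal synthesis costs, the answer is governed by the single number $\mu T$.
Below $3$, storage can suppress exponential growth.
Above $3$, the worst-case growth rate for frequent iteration is given by~\eqref{eq:r}, and it approaches $\mu$ exponentially fast as the horizon increases.
A horizon of $8/\mu$ secures more than $98\,\%$ of the maximal rate.
One resource balance computation therefore suffices to choose the horizon, and storage compounds can keep their true weights in the objective, however fast they are produced.

For unequal costs, the rates in Theorems~\ref{thm:short} and~\ref{thm:long} are only lower bounds, which we do not expect to be tight.
The exact worst-case rate for $\kappa < 1$ or for a fixed iteration time remains open.
Nutrient depletion within the horizon, remobilization of storage, and composition or maintenance constraints are not covered by the present analysis.

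\end{document}
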